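\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{a4wide}

\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}{\overline{H}}

\title{Rates of metastability without a rate of divergence for the generalized
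Halpern iteration in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Dumitru and Leu\c stean computed a rate of metastability for the generalized Halpern
iteration from a rate of asymptotic regularity, a Cauchy modulus for the defects, norm bounds, and
a rate of divergence for the anchor weights. We determine the cost of omitting the rate of
divergence. In $\R^d$, for fixed norm bounds, the remaining data give an explicit rate that evaluates
the counterfunction at most $d\,k^{2+o(1)}$ times at precision $1/(k+1)$. For $d\geq 2$ and a fixed
cubic rate of asymptotic regularity, every rate depending only on these data needs $d\,k^{2-o(1)}$
evaluations, already for the classical Halpern iteration. Both $o(1)$ terms are independent of $d$.
The upper bound also holds for orthogonal projections of rank $d$ of the iterates in any Hilbert
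space.
\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space, $T:X\to X$ a nonexpansive mapping with a fixed point $p$, and
$u\in X$. Suppose that $(r_n)\subseteq X$ and that $(\alpha_n)$, $(\beta_n)$,
$(\delta_n)\subseteq[0,1]$ have nonnegative \emph{defects}
\[\mu_n=1-\alpha_n-\beta_n-\delta_n.\]
Our subject is the inexact generalized Halpern iteration of Kanzow and Shehu \cite{KanShe17},
\begin{equation}\label{def-iter}
x_0\in X,\qquad x_{n+1}=\delta_nu+\alpha_nx_n+\beta_nTx_n+r_n.
\end{equation}
When $r_n=0$ and $\mu_n=0$, the choice $\alpha_n=0$ gives the Halpern iteration and the choice
$\delta_n=0$ gives the Krasnoselskii--Mann iteration.

Dumitru and Leu\c stean \cite[Theorem~5.1]{DumLeu26}, extending work of Kohlenbach \cite{Koh11} and
of Kohlenbach and Leu\c stean \cite{KohLeu12}, obtained a uniform rate of metastability for
\eqref{def-iter} with $r_n=0$. Their theorem takes a rate for $\norm{x_n-Tx_n}\to0$ as an input,
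and its only requirement on $(\delta_n)$ is a rate of divergence for $\sum\delta_n$. Thus a single
hypothesis keeps it from covering arbitrary anchor weights. In infinite dimension this hypothesis
cannot be removed, by an example of Genel and Lindenstrauss \cite{GenLin75} (see
Remark~\ref{rem-infinite}). We ask what its removal costs in $\R^d$.

A mapping $\Sigma:\N\times\N^\N\to\N$ is a \emph{rate of metastability} of a sequence $(z_n)$ if, for
all $k\in\N$,
\begin{equation}\label{def-meta}
\forall g:\N\to\N\ \exists N\leq\Sigma(k,g)\ \forall i,j\in[N;N+g(N)]\
\left(\norm{z_i-z_j}\leq\frac1{k+1}\right).
\end{equation}
We measure a rate by the number of times it evaluates the counterfunction $g$. Say that $\Sigma$
has \emph{depth} at most $b$ at $k$ if there are functions $\phi_i:\N^i\to\N$ for $0\leq i\leq b$,
not necessarily computable, such that for every $g$,
\[
\Sigma(k,g)=\phi_b(a_1,\dots,a_b),\qquad\text{where } a_{i+1}=g(\phi_i(a_1,\dots,a_i)).
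\]
For instance, the rate of \cite{DumLeu26} has depth $O(k^4)$. The closest results known to us that
use no rate of divergence concern Krasnoselskii--Mann iterations \cite{Koh05} and, more generally,
(quasi-)Fej\'er monotone sequences \cite{KohLeuNic18}. There the number of iterations of $g$ is given
by a modulus of total boundedness, which for a ball of $\R^d$ grows at least like $k^d$.

\medskip

The main results are proved in Section~\ref{sec-main}. Let $K$ be the norm bound in (Q3) below, and
put $L=\ln(16K(k+1))$. Theorem~\ref{thm-upper} uses only $K$, a rate of asymptotic regularity, and a
Cauchy modulus for $\sum(\mu_n+\norm{r_n})$. It gives a rate of metastability in $\R^d$ of depth at
most
\[\ceil{d\,K^2(k+1)^2\,e^{25\sqrt{L\ln L}}}.\]
Theorem~\ref{thm-lower} shows that, for $d\geq2$ and a fixed cubic rate of asymptotic regularity,
every rate depending only on these data has depth at least
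\[d\,K^2(k+1)^2\,e^{-c\sqrt L},\]
where $c$ is an absolute constant. The optimal depth is therefore linear in the dimension, and its
exponent in $k$ is $2$. We do not determine the subpolynomial factor. The examples are classical
Halpern iterations with $\sum\delta_n=\infty$, for which all the data used in \cite{DumLeu26} are
fixed except for the rate of divergence.

The upper bound is proved for projections of rank at most $d$ in an arbitrary Hilbert space. It
consequently gives dimension-free rates for weak convergence, as well as rates for compact orbits
in terms of approximating subspaces (Subsection~\ref{sec-conv}). The proof replaces the covering
argument by a proof that many increments of the iteration, taken at widely separated times, are
almost orthogonal.

\medskip

\textbf{Notations.} We put $\N^*=\N\setminus\{0\}$. An \emph{interval} is a set
$[s;t]=\{s,\dots,t\}\subseteq\N$. Its \emph{steps} are the integers $n$ with $s\leq n<t$, and it is
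\emph{nondegenerate} if $s<t$. For $f:\N\to\N$, the $i$th iterate is $f^{(i)}$, while
$\tilde f(n)=n+f(n)$ and $f^+(n)=\max_{i\leq n}f(i)$. The metric projection onto a closed convex set
$C$ is $\Pi_C$.

\section{Quantitative lemmas}\label{sec-lemmas}

This section does not involve the iteration. Lemma~\ref{lem-depth} turns questions about depth into
questions about the number of jumps, and Lemma~\ref{lem-tame} is the only place where the dimension
is used. Lemma~\ref{lem-main} is the main tool for Theorem~\ref{thm-upper}.

A \emph{gap function} is a nondecreasing $h:\N\to\N$ with $h(n)>n$ for all $n$. Given $h$, write
$I\prec J$ for intervals satisfying $h(\max I)\leq\min J$, and call a family
$I_1\prec\dots\prec I_m$ \emph{separated}. A family stays separated if we delete members or replace
them by subintervals. A sequence $(z_n)$ \emph{has $m$ $h$-separated $\epsilon$-jumps} if there are
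intervals $[s_1;t_1]\prec\dots\prec[s_m;t_m]$ with $s_1\geq h(0)$ and
$\norm{z_{t_i}-z_{s_i}}>\epsilon$ for all $i$. This is a variant of Towsner's jumps of distance $h$
\cite[Definition~5.1]{Tow17}. The link between such bounds and the shape of a rate goes back to
Kohlenbach and Safarik \cite{KohSaf14}.

\begin{lemma}\label{lem-depth}
Let $k,b\in\N$.
\begin{enumerate}
\item\label{depth-1} If $(z_n)$ does not have $b+1$ $h$-separated $\frac1{k+1}$-jumps, then
\eqref{def-meta} holds with $\Sigma(k,g)=(h\circ\tilde g)^{(b)}(h(0))$.
\item\label{depth-2} If $\Sigma$ has depth at most $b$ at $k$, then there is a gap function $h$ such
that no sequence with rate of metastability $\Sigma$ has $b+1$ $h$-separated $\frac1{k+1}$-jumps.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The numbers $N_i=(h\circ\tilde g)^{(i)}(h(0))$, $0\leq i\leq b$, increase, and the intervals
$[N_i;N_i+g(N_i)]$ are separated. So one of these intervals contains no jump.
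\item Let $h(n)-1$ be the maximum of $n$ and of all $\phi_i(a_1,\dots,a_i)$ with $i\leq b$ and
$a_1,\dots,a_i\leq n$. Suppose that $[s_i;t_i]$, $1\leq i\leq b+1$, are $h$-separated jumps, and
put $t_0=0$. For $N\leq s_{b+1}$ let $g(N)=t_i$, where $i$ is least with $N\leq s_i$. For larger
$N$ let $g(N)=t_{b+1}$.

If $a_1,\dots,a_i\leq t_i$, then $\phi_i(a_1,\dots,a_i)\leq h(t_i)\leq s_{i+1}$, so
$a_{i+1}\leq t_{i+1}$. By induction, $\Sigma(k,g)\leq s_{b+1}$. But for each $N\leq s_{b+1}$ the
interval $[N;N+g(N)]$ contains a jump, contradicting \eqref{def-meta}.\qedhere
\end{enumerate}
\end{proof}

The function $g$ in the second part is nondecreasing. Our lower bounds therefore also apply to
rates that evaluate $g^+$ in place of $g$.

For the rest of the section, fix a gap function $h$, an interval $E$, points $\xi_n$ ($n\in E$) in
the closed unit ball of $X$, and an orthogonal projection $P$ of rank at most $d$. For
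$I=[s;t]\subseteq E$ and $l\in E$, define
\begin{gather*}
v_I=\xi_t-\xi_s,\qquad D_I(l)=\norm{\xi_s-\xi_l}^2-\norm{\xi_t-\xi_l}^2,\\
V_I(l)=\sum_{n=s}^{t-1}\abs{\norm{\xi_{n+1}-\xi_l}^2-\norm{\xi_n-\xi_l}^2}.
\end{gather*}
Then $\abs{D_I(l)}\leq\min\{4,V_I(l)\}$ and $D_I(t')-D_I(s')=2\ip{v_I,\xi_{t'}-\xi_{s'}}$. Hence, for
any intervals $I_i=[s_i;t_i]\subseteq E$ and signs $\chi_i\in\{-1,1\}$,
\begin{equation}\label{eq-gram}
\Big\lVert\sum_i\chi_iv_{I_i}\Big\rVert^2=\sum_i\norm{v_{I_i}}^2+
\sum_{i<l}\chi_i\chi_l\big(D_{I_i}(t_l)-D_{I_i}(s_l)\big).
\end{equation}
A separated family $I_1\prec\dots\prec I_q$ in $E$ is \emph{$\Gamma$-tame} if
$\sum_{i=1}^{l-1}V_{I_i}(n)\leq\Gamma$ for every $l$ and both endpoints $n$ of $I_l$.

\begin{lemma}\label{lem-tame}
Let $I_1\prec\dots\prec I_q$ be $\Gamma$-tame.
\begin{enumerate}
\item\label{tame-1} $\norm{\sum_i\chi_iv_{I_i}}^2\leq q(4+2\Gamma)$ for all signs $\chi_i$.
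\item\label{tame-2} If $\norm{Pv_{I_i}}\geq\epsilon>0$ for all $i$, then
$q\leq\pi(2+\Gamma)d\epsilon^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from \eqref{eq-gram}. For the second, let $G$ be a standard Gaussian vector
in the range of $P$. The first part gives
$\sum_i\abs{\ip{v_{I_i},G}}\leq\sqrt{q(4+2\Gamma)}\,\norm G$. Taking expectations, we obtain
$\sqrt{2/\pi}\,q\epsilon\leq\sqrt{q(4+2\Gamma)d}$.
\end{proof}

In the next lemma each point has a height $H_n$. The sequence is required to approach a later
point, up to a summable error, only while it is not much lower than that point. At smaller heights
it may move away again.

\begin{lemma}\label{lem-main}
Let $R\geq16$, $L=\ln R$, and $\Lambda=e^{\sqrt{L\ln L}}$. Let $a\in X$, and put
$H_n=2+\ip{a,\xi_n}$ and $\Hb_n=\max\{H_n,H_{n+1}\}$. Assume the following:
\begin{enumerate}
\item[(H1)] $\norm a\leq R$, and $1\leq H_n\leq R$ for all $n\in E$;
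\item[(H2)] $\nu_n\geq0$ are numbers, indexed by the steps of $E$, with $\sum_n\nu_n\leq61$;
\item[(H3)] for all $n,l\in E$ with $l\geq h(n+1)$,
\[\norm{\xi_{n+1}-\xi_l}^2\leq\norm{\xi_n-\xi_l}^2+\nu_n\max\{1,H_l/\Hb_n\}.\]
\end{enumerate}
If $I_1\prec\dots\prec I_m$ are intervals in $E$ with $\norm{Pv_{I_i}}\geq\epsilon>0$ for all $i$,
then $m\leq\Lambda^{20}d\epsilon^{-2}$.
\end{lemma}
\begin{proof}
Note that $L>e$ and $\Lambda>5$. Write $\nu(I)$ for the sum of $\nu_n$ over the steps of $I$.

\medskip
\textbf{Claim 1:} Let $I\subseteq E$ be an interval, $l\in E$, $l\geq h(\max I)$, and $A\geq1$. If
$H_l\leq A\Hb_n$ for all steps $n$ of $I$, then
\[D_I(l)\geq-A\nu(I),\qquad V_I(l)\leq D_I(l)+2A\nu(I)\leq126A.\]
In particular, every separated family in $E$ is $126R$-tame.
\begin{claimproof}
By (H3), the positive increments of $n\mapsto\norm{\xi_n-\xi_l}^2$ on $I$ add up to at most
$A\nu(I)$. This gives the inequalities, since $4+122A\leq126A$. For the last assertion, take $A=R$
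and let $I$ be the smallest interval containing all members that precede a given member.
\end{claimproof}

For $j\in\N$, say that a nondegenerate interval in $E$ \emph{has level $j$} if
$\Hb_n\geq\Lambda^j$ for all its steps $n$, and $H_n\leq\Lambda^{j+1}$ for both its endpoints $n$.
Put $\Gamma_j=252\cdot33^j\Lambda$.

\medskip
\textbf{Claim 2:} Let $J_l=[s_l;t_l]$, $1\leq l\leq q$, be a $\Gamma$-tame family, where
$\Gamma\geq252\Lambda$. Let $n_l\in J_l$ be such that $H_{n_l}\leq2\Lambda\Hb_n$ for every step $n$
of every $J_i$. Then
\[\sum_{1\leq i<l\leq q}V_{J_i}(n_l)\leq16q\Gamma.\]
\begin{claimproof}
Split $J_l$ into $J_l'=[s_l;n_l]$ and $J_l''=[n_l;t_l]$. By \eqref{eq-gram} and tameness,
\[
\Big\lVert\sum_lv_{J_l''}\Big\rVert^2+\sum_{i<l}D_{J_i''}(n_l)
=\sum_l\lVert v_{J_l''}\rVert^2+\sum_{i<l}D_{J_i''}(t_l)\leq2q\Gamma.
\]
The first term on the left is nonnegative. By Claim~1 with $A=2\Lambda$, the second is at least
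$-122\Lambda q\geq-q\Gamma$. Hence
\[
\sum_{i<l}D_{J_i''}(n_l)\leq2q\Gamma,\qquad\Big\lVert\sum_lv_{J_l''}\Big\rVert^2\leq3q\Gamma.
\]
By Lemma~\ref{lem-tame}\eqref{tame-1}, we also have $\norm{\sum_lv_{J_l}}^2\leq3q\Gamma$. Since
$v_{J_l'}=v_{J_l}-v_{J_l''}$, it follows that $\lVert\sum_lv_{J_l'}\rVert^2\leq12q\Gamma$. A second
use of \eqref{eq-gram} and tameness gives
\[
\sum_{i<l}D_{J_i'}(n_l)\leq\Big\lVert\sum_lv_{J_l'}\Big\rVert^2+\sum_{i<l}D_{J_i'}(s_l)\leq13q\Gamma.
\]
Thus $\sum_{i<l}D_{J_i}(n_l)\leq15q\Gamma$. By Claim~1, replacing $D$ by $V$ adds at most
$244\Lambda q\leq q\Gamma$.
\end{claimproof}

\textbf{Claim 3:} Every separated family of $M\geq1$ intervals of level $j$ has a $\Gamma_j$-tame
subfamily with at least $M(480L)^{-j}$ members.
\begin{claimproof}
We use induction on $j$. For $j=0$ the whole family is $\Gamma_0$-tame, by Claim~1 with
$A=\Lambda$, because $\Hb_n\geq1$ throughout $E$.

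Let $j\geq1$. Consider the maximal intervals in $E$ all of whose steps satisfy
$\Hb_n\geq\Lambda^j/2$. They are disjoint, and each member of the family lies in one of them. Call
those that contain a member \emph{runs}, and let the \emph{weight} of a run be the number of
members it contains. By Claim~1 with $A=2\Lambda$,
\begin{equation}\label{eq-one-run}
\text{the members contained in any one run form a $252\Lambda$-tame family.}
\end{equation}
We may therefore assume that all weights are less than $M/4$. Discard the at most two runs that
contain an endpoint of $E$. The remaining runs have total weight at least $M/2$. By maximality,
$H_n<\Lambda^j/2$ at their endpoints, so they have level $j-1$.

From any set of runs we obtain a separated family by keeping every third one, beginning with the
first. Indeed, if two runs lie between the runs $J$ and $J'$, they contain members $I\prec I'$, and
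$h(\max J)\leq h(\max I)\leq\min I'\leq\min J'$.

Next we bound the number $Q$ of remaining runs. Take $Q'\geq Q/3$ separated ones. In each, take the
subinterval $I$ from the left endpoint to a point where $H_n\geq\Lambda^j$. Then
$\ip{a,v_I}\geq\Lambda^j/2\geq1$. By (H1), Claim~1 and Lemma~\ref{lem-tame}\eqref{tame-1}, we get
$Q'^2\leq R^2Q'(4+252R)$. Hence $Q\leq768R^3\leq R^6$.

It follows that the runs with weights in $[M/(4R^6),M/4)$ have total weight at least $M/4$. This
range is covered by $\ceil{6\log_2R}\leq10L$ ranges of the form $[W,2W)$. So, for some $W>0$, at
least $M/(80LW)$ runs have weights in $[W,2W)$. Keep every third of these and apply the induction
hypothesis. We obtain a $\Gamma_{j-1}$-tame family of runs $J_1\prec\dots\prec J_q$, each of weight
at least $W$, with
\[qW\geq\frac{M}{240L\,(480L)^{j-1}}.\]

Among the endpoints of the members contained in $J_l$, choose $n_l$ to maximize
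$U_l=\sum_{i=1}^{l-1}V_{J_i}(n_l)$. Claim~2 gives $\sum_lU_l\leq16q\Gamma_{j-1}$. Hence
$U_l\leq32\Gamma_{j-1}$ for at least $q/2$ indices $l$. Keep all members contained in the
corresponding runs. There are at least $qW/2\geq M(480L)^{-j}$ of them. By \eqref{eq-one-run}, they
form a tame family with constant $32\Gamma_{j-1}+252\Lambda\leq\Gamma_j$.
\end{claimproof}

Put $b=\lceil\sqrt{L/\ln L}\,\rceil$, so that $\Lambda^b\geq R$.

\medskip
\textbf{Claim 4:} Let $0\leq j<b$. A nondegenerate interval $[s;t]\subseteq E$ whose steps satisfy
$\Hb_n\geq\Lambda^j$ is a concatenation of at most $2^{b-j}-1$ intervals with levels in $[j;b-1]$.
\begin{claimproof}
We use downward induction. For $j=b-1$ the interval itself has level $j$, by (H1). Let $j<b-1$. If
$H_n>\Lambda^{j+1}$ on all of $[s;t]$, the induction hypothesis applies directly. Otherwise, let $s'$
and $t'$ be the first and last points of $[s;t]$ at which $H_n\leq\Lambda^{j+1}$. Then $[s';t']$ has
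level $j$, and the induction hypothesis applies to $[s;s']$ and $[t';t]$. Degenerate pieces are
omitted.
\end{claimproof}

We can now finish the proof. By Claim~4 with $j=0$, each $I_i$ contains an interval $I$ of some
level less than $b$ with $\norm{Pv_I}\geq2^{-b}\epsilon$. At least $m/b$ of these intervals have a
common level. Claim~3 and Lemma~\ref{lem-tame}\eqref{tame-2}, together with $b\leq2^{b-1}$, give
\[
m\leq b\,(480L)^{b-1}\cdot4\Gamma_{b-1}\cdot4^bd\epsilon^{-2}
\leq4032\,\Lambda\,(126720L)^{b-1}d\epsilon^{-2}.
\]
Finally, $4032\leq\Lambda^6$, $126720\leq L^{12}$, and $L^{b-1}\leq\Lambda$.
\end{proof}

\section{A self-approaching curve}\label{sec-curve}

Here we construct the finite configurations that the examples will follow. A curve or finite
sequence $\gamma$ \emph{has $m$ $\eps$-chords} if there are parameters
$s_1<t_1\leq s_2<\dots\leq s_m<t_m$ with $\norm{\gamma(t_i)-\gamma(s_i)}>\eps$ for all $i$.

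A continuous, piecewise $C^2$ curve $\gamma$ in the unit sphere is \emph{self-approaching} if
$\ip{\gamma'(t),\gamma(s)}\geq0$ whenever $t\leq s$ and $\gamma'(t)$ exists. Such curves belong to the
class of steepest descent curves studied by Manselli and Pucci \cite{ManPuc91}. Ours is a screw line
in the sense of von Neumann and Schoenberg \cite{NeuSch41}. We claim no priority for lengthening such
curves by superposing helices. What we need is a count of the chords of a given length per
dimension.

\begin{lemma}\label{lem-helix}
For all integers $n\geq4$ and $q\geq1$, the unit sphere of $\R^{2nq+1}$ contains a smooth
self-approaching curve that has $\floor{n^q/2}$ $(13n)^{-q/2}$-chords and whose points have pairwise
nonnegative inner products.
\end{lemma}
\begin{proof}
Let
\[F(t)=\sum_{j=1}^n\frac{\sin((2j-1)t)}{2j-1}=\int_0^t\frac{\sin2ns}{2\sin s}\,ds.\]
On $[0,\pi/2]$, the integrals over consecutive intervals of length $\frac\pi{2n}$ alternate in sign
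and decrease in absolute value. Hence $0\leq F\leq F(\frac\pi{2n})\leq\frac\pi2$ on
$[0,\frac\pi2]$, and $F\geq F(\frac\pi n)$ on $[\frac\pi{2n},\frac\pi2]$. For
$0\leq s\leq\frac\pi{2n}$ we have $\sin(s+\frac\pi{2n})\geq\sin2s\geq\frac32\sin s$, so
\[
F\Big(\frac\pi n\Big)=\int_0^{\pi/(2n)}\frac{\sin2ns}2
\Big(\frac1{\sin s}-\frac1{\sin(s+\frac\pi{2n})}\Big)ds
\geq\frac16\int_0^\pi\frac{\sin x}x\,dx\geq\frac\pi{12}.
\]
Put $f=\frac2\pi F$. As $F$ is odd and $F(\pi-t)=F(t)$, we have $\abs f\leq1$ on $\R$. Moreover,
$f\geq0$ on $[0,\frac\pi2]$ and $f\geq\frac16$ on $[\frac\pi{2n},\frac\pi2]$.

Define $\psi(t)=\sum_{i=0}^{q-1}13^{-i}f(n^it)$. For $0\leq t\leq\frac\pi2n^{-q}$ all terms are
nonnegative. Suppose that $\frac\pi2n^{-i-1}\leq t\leq\frac\pi2n^{-i}$ with $0\leq i<q$. Then the
terms before the $i$th are nonnegative, the $i$th is at least $13^{-i}/6$, and the later ones add up
to at least $-13^{-i}/12$. Therefore
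\begin{equation}\label{eq-psi}
\psi\geq0\ \text{ on }[0,\tfrac\pi2],\qquad
\psi\geq13^{-q}\ \text{ on }[\tfrac\pi2n^{-q},\tfrac\pi2].
\end{equation}

Expand $\psi(t)=\sum_{j=1}^{nq}b_j\sin(\omega_jt)$ with $b_j,\omega_j>0$, and define
\[
\gamma_0(t)=\Big(\sqrt{b_j/\omega_j}\,(\cos\omega_jt,\sin\omega_jt)\Big)_{j=1}^{nq}\in\R^{2nq},
\qquad0\leq t\leq\frac\pi2.
\]
Its squared norm is the constant
$\sum_jb_j/\omega_j\leq\frac2\pi\cdot\frac{\pi^2}8\cdot\frac{52}{51}<1$. Furthermore,
\[
\ip{\gamma_0'(t),\gamma_0(s)}=\psi(s-t),\qquad
\norm{\gamma_0(t+\tau)-\gamma_0(t)}^2=2\int_0^\tau\psi.
\]
By \eqref{eq-psi}, the first quantity is nonnegative for $t\leq s$, and the second is at least
$\pi(13n)^{-q}$ for $\tau=\pi n^{-q}$. The curve $(\gamma_0(t),1)$ has constant norm less than
$\sqrt2$, and its points have positive inner products. Dividing it by its norm gives the required
curve.
\end{proof}

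A \emph{chain} in $\R^d$ is a finite sequence $p_0,\dots,p_J$ for which there are closed convex sets
$C_1\supseteq\dots\supseteq C_J$ and a point $p\in C_J$, with $\norm p\leq1$ and
$\norm{p_0-p}\leq1$, such that either
\[
\text{(a) }\ p_j=\Pi_{C_j}p_{j-1}\ \text{ for all }j\geq1,\qquad\text{or}\qquad
\text{(b) }\ p_j=\Pi_{C_j}p_0\ \text{ for all }j\geq1.
\]
The next lemma is an instance of Moreau's catching-up scheme \cite{Mor77}.

\begin{lemma}\label{lem-catch}
If a self-approaching curve $\gamma:[0,t_*]\to\R^d$ has $m$ $\eps$-chords, then so does some chain
of type (a) in $\R^d$.
\end{lemma}
\begin{proof}
Take a partition $0=\tau_0<\dots<\tau_J=t_*$ containing the break points of $\gamma$ and the
parameters of the chords. Put $C_j=\cconv(\{0\}\cup\gamma([\tau_j,t_*]))$, $p=0$, $p_0=\gamma(0)$, and
$p_j=\Pi_{C_j}p_{j-1}$. The left derivative $\gamma_-'(\tau_j)$ is orthogonal to $\gamma(\tau_j)$ and
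has nonnegative inner product with every point of $C_j$. Hence
\[\gamma(\tau_j)=\Pi_{C_j}\big(\gamma(\tau_j)-(\tau_j-\tau_{j-1})\gamma_-'(\tau_j)\big).\]
Since $\Pi_{C_j}$ is nonexpansive, Taylor's formula gives
\[
\norm{p_j-\gamma(\tau_j)}\leq\norm{p_{j-1}-\gamma(\tau_{j-1})}
+(\tau_j-\tau_{j-1})^2\sup\norm{\gamma''}.
\]
So $\max_j\norm{p_j-\gamma(\tau_j)}$ tends to $0$ with the mesh of the partition, and the strict
inequalities defining the chords are preserved.
\end{proof}

\begin{proposition}\label{prop-chain}
There is an absolute constant $c>0$ such that, for all $d\geq2$ and $\eps\in(0,1]$, some chain in
$\R^d$ has at least $d\eps^{-2}e^{-c\sqrt L}$ $\eps$-chords, where $L=\ln(16/\eps)$.
\end{proposition}
\begin{proof}
We first describe how to join curves, using quarter circles much as in \cite{Hun04}. Suppose that
self-approaching curves $\gamma_1,\gamma_2,\dots$ lie in mutually orthogonal subspaces
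$X_1,X_2,\dots$, and that the points of each $\gamma_i$ have nonnegative inner products. Join the
last point $A$ of $\gamma_i$ to the first point $A'$ of $\gamma_{i+1}$ by the arc
$A\cos\varphi+A'\sin\varphi$, $0\leq\varphi\leq\frac\pi2$.

The resulting curve is self-approaching. Along $\gamma_i$ the derivative lies in $X_i$, and the
$X_i$-component of any later point is a nonnegative multiple of a point of the remaining part of
$\gamma_i$. Along the arc the derivative is $-A\sin\varphi+A'\cos\varphi$. Its inner product with the
point of parameter $\varphi'\geq\varphi$ on the same arc is $\sin(\varphi'-\varphi)\geq0$. All points
after the arc are orthogonal to $A$ and have nonnegative inner product with $A'$.

Now put $q=\lceil\sqrt L\,\rceil$, $n=\floor{\eps^{-2/q}/13}$, and $d_0=2nq+1$. Fix an absolute
constant $\eps_0\in(0,\frac14]$ such that $n\geq4$ whenever $\eps\leq\eps_0$. For such $\eps$,
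\[(13n)^{-q/2}\geq\eps,\qquad n^q\geq26^{-q}\eps^{-2},\qquad d_0\leq e^{O(\sqrt L)}.\]

\emph{Case 1: $\eps\leq\eps_0$ and $d\geq d_0$.} Join $\floor{d/d_0}$ copies of the curve from
Lemma~\ref{lem-helix} and apply Lemma~\ref{lem-catch}. The number of $\eps$-chords is at least
$d\eps^{-2}/(8\cdot26^qd_0)$.

\emph{Case 2: $\eps\leq\eps_0$ and $2\leq d<d_0$.} In a plane, let $J=\floor{\eps^{-2}/16}$,
$p_0=0$, and
\begin{equation}\label{eq-planar}
p_j=\big(\tfrac12+4j\eps^2,\,(-1)^j\eps\big),\qquad C_j=\cconv\{p_j,\dots,p_J\}
\qquad(1\leq j\leq J).
\end{equation}
For $l>j\geq1$ we have $\ip{p_j,p_l-p_j}\geq\frac12\cdot4\eps^2-2\eps^2=0$, so $p_j=\Pi_{C_j}0$. With
$p=p_J$ this is a chain of type (b). Consecutive points are more than $\eps$ apart, and
$J\geq d\eps^{-2}/(32d_0)$.

\emph{Case 3: $\eps>\eps_0$.} Join the vectors of an orthonormal basis, regarded as one-point
curves, and apply Lemma~\ref{lem-catch}. This gives $d-1\geq\frac12\eps_0^2d\eps^{-2}$
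$\eps$-chords.
\end{proof}

\section{Generalized Halpern iteration}\label{sec-iter}

Let $(x_n)$ be given by \eqref{def-iter}. We use the following quantitative hypotheses, in which
$\Psi,\sigma:\N\to\N$ and $K\in\N^*$:
\begin{enumerate}
\item[(Q1)] $\Psi$ is a rate of $T$-asymptotic regularity, that is,
$\norm{x_n-Tx_n}\leq\frac1{k+1}$ for all $k$ and all $n\geq\Psi(k)$;
\item[(Q2)] $\sum_{n>\sigma(k)}(\mu_n+\norm{r_n})\leq\frac1{k+1}$ for all $k$;
\item[(Q3)] $K\geq\max\{\norm{x_0-p},\norm{u-p},\norm p\}+\sum_{n=0}^\infty\norm{r_n}$ for some
$p\in\Fix(T)$.
\end{enumerate}

The vector $x_{n+1}-p-r_n$ is a convex combination of $u-p$, $x_n-p$, $Tx_n-p$ and $-p$. By
induction, $\norm{x_n-p}\leq K-\sum_{i\geq n}\norm{r_i}\leq K$. We normalize by setting
\[
y_n=\frac{x_n-u}K,\qquad\bar p=\frac{p-u}K,\qquad Sy=\frac{T(u+Ky)-u}K,\qquad
\zeta_n=\frac{r_n-\mu_nx_n}K.
\]
Then $S$ is nonexpansive, $S\bar p=\bar p$, $\norm{\zeta_n}\leq2(\mu_n+\norm{r_n})$, and
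\[
y_{n+1}=(\alpha_n+\mu_n)y_n+\beta_nSy_n+\zeta_n=(1-\delta_n)w_n+\zeta_n
\]
for some $w_n$ on the segment between $y_n$ and $Sy_n$. The points $0$, $y_n$, $w_n$ and
$(1-\delta_n)w_n$ all lie in the closed ball of radius $1$ about $\bar p$. For $n\in\N$ and
$m\in\N^*$, put
\begin{gather}
\lambda_n=(1-\delta_n)\norm{w_n}^2,\qquad Y(n)=\cconv\{y_l\mid l\geq n\},\notag\\
h_m(n)=1+\max\{n,\ \sigma(12m),\ \Psi^+(12m(n+1)^2)\}.\label{def-h}
\end{gather}

\begin{lemma}\label{lem-basic}
Assume (Q1)--(Q3), and let $m\in\N^*$ and $h=h_m$. There are $e_n\geq0$ with
$\sum_{n\geq h(0)}e_n\leq\frac1m$ such that, for all $n\geq h(0)$ and $z\in Y(h(n+1))$,
\begin{align}
\norm{y_{n+1}-z}^2&\leq(1-\delta_n)\norm{y_n-z}^2+\delta_n\big(\norm z^2-\lambda_n\big)+e_n,
\label{eq-basic}\\
\lambda_n&\geq\max\big\{\norm{y_{n+1}}^2,\ \ip{y_n,y_{n+1}}\big\}-\frac1m.\label{eq-lambda}
\end{align}
\end{lemma}
\begin{proof}
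Let $e_n=4\norm{\zeta_n}+\frac1{3m(n+2)^2}$. By (Q2), $\sum_{n\geq h(0)}\norm{\zeta_n}\leq\frac1{6m}$,
which gives the bound on the sum.

The difference of the two sides of \eqref{eq-basic} is a continuous affine function of $z$. It is
therefore enough to treat $z=y_l$ with $l\geq h(n+1)$. In this case
$\norm{z-Sz}\leq\frac1{12m(n+2)^2}$ by (Q1). We have $\norm{w_n-z}\leq\norm{y_n-z}+\norm{z-Sz}$, and
all distances involved are at most $2$. Hence
\begin{align*}
\norm{w_n-z}^2&\leq\norm{y_n-z}^2+4\norm{z-Sz},\\
\norm{y_{n+1}-z}^2&\leq\norm{(1-\delta_n)w_n-z}^2+4\norm{\zeta_n}\\
&=(1-\delta_n)\norm{w_n-z}^2+\delta_n\big(\norm z^2-\lambda_n\big)+4\norm{\zeta_n},
\end{align*}
and \eqref{eq-basic} follows. For \eqref{eq-lambda}, use $\norm{y_n-Sy_n}\leq\frac1{12m}$ and
$\norm{\zeta_n}\leq\frac1{6m}$ in the estimates
\begin{align*}
\lambda_n&\geq\norm{(1-\delta_n)w_n}^2\geq\norm{y_{n+1}}^2-4\norm{\zeta_n},\\
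\lambda_n&=\ip{w_n,y_{n+1}-\zeta_n}\geq\ip{y_n,y_{n+1}}-2\norm{y_n-Sy_n}-2\norm{\zeta_n}.\qedhere
\end{align*}
\end{proof}

\subsection{An auxiliary class}

Let $\mathcal H(X,K)$ be the class of Halpern iterations
\begin{equation}\label{def-class}
x_0=u,\qquad x_{n+1}=\delta_nu+(1-\delta_n)Tx_n,\qquad\delta_n=\frac\kappa{n+2},
\end{equation}
where $\kappa\in(0,1]$ and $T:X\to X$ is firmly nonexpansive, with a fixed point $p$ satisfying
$\norm p\leq K$ and $\norm{u-p}\leq K$. In each of them $\sum\delta_n=\infty$, and $(\delta_n)$ is
decreasing with $\delta_n\leq\frac1{n+2}$.

We use some standard facts \cite[Chapter~4]{BauCom17}. If $T$ is firmly nonexpansive, then $\Id-T$ is
nonexpansive and $\norm{Tx-p}^2\leq\norm{x-p}^2-\norm{x-Tx}^2$ for $p\in\Fix(T)$. A convex
combination, with positive coefficients, of metric projections onto sets with a common point is
firmly nonexpansive, and its fixed point set is the intersection of these sets. We also use
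Wittmann's theorem \cite{Wit92}: for $\kappa=1$, the iteration \eqref{def-class} converges to
$\Pi_{\Fix(T)}u$.

\begin{lemma}\label{lem-class}
Every member of $\mathcal H(X,K)$ satisfies (Q1)--(Q3) with $\sigma\equiv0$ and
$\Psi(k)=128K^3(k+1)^3$.
\end{lemma}
\begin{proof}
Only (Q1) needs a proof. With $R_n=\norm{x_n-Tx_n}$, we have
\begin{align*}
\norm{x_{n+1}-p}^2&\leq\norm{x_n-p}^2+\delta_nK^2-\tfrac12R_n^2,\\
R_{n+1}&\leq\norm{Tx_n-T^2x_n}+\norm{x_{n+1}-Tx_n}\leq R_n+2K\delta_n.
\end{align*}
Let $M=16K^2(k+1)^2$ and $n\geq\Psi(k)$. Then
$\sum_{j=n-M}^{n-1}\delta_j\leq\frac{2M}n\leq\frac1{4K(k+1)}$. The first inequality gives
$\sum_{j=n-M}^{n-1}R_j^2\leq4K^2$, so $R_j\leq\frac1{2(k+1)}$ for some $j$ in this range. The second
then gives $R_n\leq\frac1{k+1}$.
\end{proof}

\begin{lemma}\label{lem-realize}
Suppose that some chain in $\R^d$ has $m$ $\eps$-chords. Then, for every gap function $h$, some
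member of $\mathcal H(\R^d,K)$ has $m$ $h$-separated $K\eps$-jumps.
\end{lemma}
\begin{proof}
By scaling we may take $K=1$. Let $u=p_0$ and $\eta>0$. We shall find $T$ with $C_J\subseteq\Fix(T)$,
a number $\kappa\in(0,1]$, and times $n_0=0$ and $n_j>h(n_{j-1})$ such that
\begin{equation}\label{eq-visit}
\norm{x_{n_j}-p_j}<\eta,\qquad\norm{x_{h(n_j)}-p_j}<\eta\qquad(0\leq j\leq J).
\end{equation}
This suffices. For small $\eta$, a chord from $p_j$ to $p_{j'}$ gives the jump $[h(n_j);n_{j'}]$, and
these jumps are $h$-separated.

Put $C_0=\R^d$, $T_0=\Id$, and $T_j=T_{j-1}+c_j(\Pi_{C_j}-\Id)$, where $c_j\in(0,2^{-j}]$ is to be
chosen. Then $T_j$ is firmly nonexpansive and $\Fix(T_j)=C_j$. Let $(x^j_n)$ be the iteration
\eqref{def-class} for $T_j$, with $\kappa=0$ if the chain has type (a) and $\kappa=1$ if it has
type (b).

We choose $c_j$ and $n_j$ inductively, so that $(x^j_n)$ satisfies \eqref{eq-visit} for the indices
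$0,\dots,j$. For $j=0$ the sequence is constantly $p_0$. Let $j\geq1$. The inequalities for the
earlier indices are strict, involve finitely many iterates, and hold when $c_j=0$. By continuity,
we can fix $c_j>0$ for which they still hold. It remains to show that
$\limsup_n\lVert x^j_n-p_j\rVert<\eta$, since then any large $n_j$ will do.

For type (b) this is Wittmann's theorem. For type (a), the segment from $p_{j-1}$ to $p_j$ lies in
$C_{j-1}$ and is mapped to $p_j$ by $\Pi_{C_j}$. On this segment $T_jx=x+c_j(p_j-x)$, so
$T_j^np_{j-1}\to p_j$. Now use $\lVert x^j_{n_{j-1}}-p_{j-1}\rVert<\eta$ and the nonexpansiveness of
$T_j$.

Take $T=T_J$. For type (a), continuity allows us finally to replace $\kappa=0$ by a small positive
$\kappa$.
\end{proof}

\section{Main results}\label{sec-main}

In this section $X$ is a real Hilbert space and $(x_n)$ is the iteration \eqref{def-iter}. We begin
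with the upper bound, in which $\sum\delta_n$ may converge or diverge.

\begin{theorem}\label{thm-upper}
Assume that the following hold:
\begin{enumerate}
\item $(x_n)$ satisfies (Q1)--(Q3) with $\Psi$, $\sigma$ and $K$;
\item $P$ is an orthogonal projection on $X$ of rank at most $d\in\N^*$.
\end{enumerate}
Then $(Px_n)$ is Cauchy with rate of metastability
\[\Sigma_d(k,g)=(h\circ\tilde g)^{(B)}(h(0)),\]
where $h=h_{B+1}$ is given by \eqref{def-h}, and
\[B=\ceil{d\,K^2(k+1)^2\,e^{25\sqrt{L\ln L}}},\qquad L=\ln(16K(k+1)).\]
In particular, if $\dim X\leq d$, then $\Sigma_d$ is a rate of metastability of $(x_n)$, of depth at
most $B$ at $k$.
\end{theorem}
\begin{proof}
Fix $k$. Put $\eps=\frac1{K(k+1)}$, $R=16/\eps$, $\Lambda=e^{\sqrt{L\ln L}}$, and $m=B+1$. By
Lemma~\ref{lem-depth}\eqref{depth-1}, it suffices to derive a contradiction from the assumption that
$(Py_n)$ has $m$ $h$-separated $\eps$-jumps.

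Divide the jumps into groups, placing $[s;t]$ according to the value of
$\lfloor\frac13\sum_{n<s}\delta_n\rfloor$. Let $G_1,\dots,G_N$ be the nonempty groups in increasing
order, so that $N\leq m$. Let $n_i$ be the first point of the first jump of $G_i$, and let $n_i'$ be
the last point of its last jump. Put $n_{N+1}=h(n_N')$. Then
\[
h(n_i')\leq n_{i+1}\quad(i\leq N),\qquad\sum_{n=n_i}^{n_{i+2}-1}\delta_n\geq3\quad(i\leq N-2).
\]
Let $z_i$ be the point of least norm in $Y(n_i)$, and put $\Delta_i=\norm{z_{i+1}}^2-\norm{z_i}^2$.
The sets $Y(n_i)$ decrease, so the projection inequality gives
\begin{equation}\label{eq-energy}
\Delta_i\geq0,\qquad\norm{z_{j+1}-z_i}^2\leq\Delta_i+\dots+\Delta_j\quad(i\leq j\leq N),\qquad
\sum_{i=1}^N\Delta_i\leq4.
\end{equation}
Increments of the distance from the anchor are used in a similar way in the quantitative projection
argument of \cite{Koh11}.

\medskip
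\textbf{Claim 1:} If $i\leq j\leq N$ and $n_i\leq n\leq n_j'$, then
\[
\norm{y_n-z_{j+1}}^2\leq\exp\Big(-\sum_{l=n_i}^{n-1}\delta_l\Big)\norm{y_{n_i}-z_{j+1}}^2
+\Delta_i+\dots+\Delta_j+\frac2m.
\]
\begin{claimproof}
For $n_i\leq l<n$ we have $z_{j+1}\in Y(h(l+1))$ and $y_{l+1}\in Y(n_i)$. By \eqref{eq-lambda},
$\norm{z_{j+1}}^2-\lambda_l\leq\Delta_i+\dots+\Delta_j+\frac1m$. Now iterate \eqref{eq-basic} with
$z=z_{j+1}$.
\end{claimproof}

Put $a_i=\norm{y_{n_i}-z_i}^2$ and $\rho_i=\big(2a_i+3\Delta_i+\frac2m\big)^{1/2}$.

\medskip
\textbf{Claim 2:} We have $\norm{y_n-z_{i+1}}\leq\rho_i$ for all $n\in[n_i;n_i']$. Moreover,
$\rho_i>\eps/2$ and $\sum_{i=1}^N\rho_i^2\leq302$.
\begin{claimproof}
The first assertion follows from Claim~1 with $j=i$ and \eqref{eq-energy}. The second follows
because $[n_i;n_i']$ contains a jump. For $i\leq N-2$, let
$\Delta=\Delta_i+\Delta_{i+1}+\Delta_{i+2}$. By \eqref{eq-energy} and Claim~1 with $j=i+2$,
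\begin{align*}
a_{i+2}&\leq2\norm{y_{n_{i+2}}-z_{i+3}}^2+2\Delta\leq2e^{-3}(2a_i+2\Delta)+4\Delta+\frac4m
\leq\frac{a_i}2+5\Delta+\frac4m.
\end{align*}
Since every $a_i$ is at most $4$, summation gives $\sum_ia_i\leq8+\frac12\sum_ia_i+60+4$. Thus
$\sum_ia_i\leq144$, and $\sum_i\rho_i^2\leq288+12+2$.
\end{claimproof}

\textbf{Claim 3:} The group $G_i$ contains at most $1+\Lambda^{20}d\rho_i^2\eps^{-2}$ jumps.
\begin{claimproof}
Write $z=z_{i+1}$ and $\rho=\rho_i$. Let $E$ be the interval from $n_i$ to the first point of the
last jump of $G_i$. It contains all the other jumps of $G_i$, and $\sum\delta_n\leq3$ over its steps.
We apply Lemma~\ref{lem-main} with
\[
\xi_n:=\frac{y_n-z}\rho,\qquad a:=\frac z\rho,\qquad
\nu_n:=3\delta_n\Hb_n+\frac{e_n}{\rho^2},\qquad\epsilon:=\frac\eps\rho.
\]
By Claim~2, $\norm{\xi_n}\leq1$ on $E$. It remains to check (H1)--(H3).

We have $\norm a\leq4/\eps$, so $\norm a\leq R$ and $H_n\leq R$. For $n\in E$, since $y_n\in Y(n_i)$,
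\begin{equation}\label{eq-height}
-\rho^2\leq-\Delta_i\leq\norm{y_n}^2-\norm z^2=\rho^2\big(2H_n-4+\norm{\xi_n}^2\big)
\leq\rho^2(2H_n-3).
\end{equation}
Hence $H_n\geq1$, and (H1) holds.

Let $n$ be a step of $E$. We have
$\ip{y_n,y_{n+1}}-\norm z^2=\rho^2(H_n+H_{n+1}-4+\ip{\xi_n,\xi_{n+1}})$ and $\frac1m\leq\rho^2$. So
\eqref{eq-lambda} gives
\begin{equation}\label{eq-lambda-height}
\lambda_n-\norm z^2\geq\rho^2(H_n+H_{n+1}-6).
\end{equation}
Summing \eqref{eq-basic} over the steps of $E$, we get
$\sum\delta_n(\lambda_n-\norm z^2)\leq\rho^2+\frac1m\leq2\rho^2$. Therefore
$\sum\delta_n(H_n+H_{n+1})\leq2+6\cdot3=20$. It follows that $\sum\nu_n\leq61$, which is (H2).

Finally, let $n,l\in E$ with $l\geq h(n+1)$. By \eqref{eq-height}, \eqref{eq-lambda-height} and (H1),
\[\norm{y_l}^2-\lambda_n\leq\rho^2(2H_l+1)\leq3\rho^2H_l.\]
Applying \eqref{eq-basic} to the point $y_l$ and dividing by $\rho^2$, we obtain
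\[
\norm{\xi_{n+1}-\xi_l}^2-\norm{\xi_n-\xi_l}^2\leq3\delta_nH_l+\frac{e_n}{\rho^2}
\leq\nu_n\max\{1,H_l/\Hb_n\}.
\]
This is (H3).
\end{claimproof}

By Claim~2, $1\leq4\rho_i^2\eps^{-2}$. Summing the bound of Claim~3 over the groups, we conclude that
\[m\leq302\,(4+\Lambda^{20}d)\,\eps^{-2}\leq1510\,\Lambda^{20}d\eps^{-2}\leq\Lambda^{25}d\eps^{-2}\leq B.\]
This contradicts $m=B+1$.
\end{proof}

For the Krasnoselskii--Mann iteration and its inexact version, the subpolynomial factor can be
omitted.

\begin{proposition}\label{prop-KM}
If $\delta_n=0$ for all $n$, then Theorem~\ref{thm-upper} holds with $B=26\,d\,K^2(k+1)^2$.
\end{proposition}
\begin{proof}
Let $m=B+1$, $\eps=\frac1{K(k+1)}$, and $\xi_n=y_n-\bar p$. Suppose that $(Py_n)$ has $m$
$h_m$-separated $\eps$-jumps. Let $I$ be an interval with $\min I\geq h_m(0)$, and let
$l\geq h_m(\max I)$. By \eqref{eq-basic}, the positive increments of $n\mapsto\norm{\xi_n-\xi_l}^2$
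on $I$ add up to at most $1$, so $V_I(l)\leq6$. The jumps therefore form a $6$-tame family.
Lemma~\ref{lem-tame}\eqref{tame-2} gives $m\leq8\pi d\eps^{-2}\leq B$, a contradiction.
\end{proof}

The next theorem shows that neither the factor $d$ nor the exponent $2$ in Theorem~\ref{thm-upper}
can be improved, and that the two costs multiply.

\begin{theorem}\label{thm-lower}
There is an absolute constant $c>0$ with the following property. Let $d\geq2$ and $K\in\N^*$, and let
$\Sigma$ be a common rate of metastability of all members of $\mathcal H(\R^d,K)$. Then, for every
$k\in\N$, the depth of $\Sigma$ at $k$ is at least
\[d\,K^2(k+1)^2\,e^{-c\sqrt L},\qquad L=\ln(16K(k+1)).\]
In particular, this holds for every common rate of the iterations in $\R^d$ satisfying (Q1)--(Q3)
with given $\Psi$, $\sigma$, $K$, provided that $\Psi(n)\geq128K^3(n+1)^3$ for all $n$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop-chain} with $\eps=\frac1{K(k+1)}$ to get a chain with
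$m\geq d\eps^{-2}e^{-c\sqrt L}$ $\eps$-chords. By Lemma~\ref{lem-realize}, for every gap function $h$
some member of $\mathcal H(\R^d,K)$ has $m$ $h$-separated $\frac1{k+1}$-jumps. By
Lemma~\ref{lem-depth}\eqref{depth-2}, the depth of $\Sigma$ at $k$ is at least $m$. The last
assertion follows from Lemma~\ref{lem-class}.
\end{proof}

Chains of type (a) are also realized with $\kappa=0$, and the proof of Lemma~\ref{lem-class} covers
this value. So Proposition~\ref{prop-KM} is optimal up to the factor $e^{c\sqrt L}$ as well, once $d$
is at least the number $d_0=e^{O(\sqrt L)}$ from the proof of Proposition~\ref{prop-chain}.

\begin{remark}\label{rem-infinite}
For a suitable $K$, the class $\mathcal H(\ell^2,K)$ has no common rate of metastability at all.
Genel and Lindenstrauss \cite{GenLin75} found a bounded closed convex set $C\subseteq\ell^2$, a
nonexpansive $U:C\to C$, and a point $u\in C$ whose iterates under $\frac12(\Id+U)$ do not converge
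in norm. The mapping $T=\frac12(\Id+U\Pi_C)$ is firmly nonexpansive and has a fixed point. A rate
valid for \eqref{def-class} with every $\kappa\in(0,1]$ would remain valid for $\kappa=0$, by
continuity, and this is impossible.
\end{remark}

\subsection{Convergence results}\label{sec-conv}

We end with two consequences of Theorem~\ref{thm-upper} in spaces of arbitrary dimension. Their
qualitative content can also be obtained by treating the cases $\sum\delta_n=\infty$ and
$\sum\delta_n<\infty$ separately. The rates below do not depend on which case occurs.

\begin{theorem}\label{thm-weak}
Assume (Q1)--(Q3). Then $(x_n)$ converges weakly to a fixed point of $T$, and $\Sigma_1$ is a rate of
metastability of $(\ip{x_n,w})$ for every unit vector $w\in X$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm-upper} to the projection onto the line spanned by $w$. The bounded sequence
$(x_n)$ is thus weakly Cauchy, hence weakly convergent. Its limit is a fixed point by (Q1) and the
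demiclosedness of $\Id-T$ \cite[Chapter~4]{BauCom17}.
\end{proof}

\begin{theorem}\label{thm-compact}
Assume (Q1)--(Q3). Let $d:\N\to\N^*$ be such that, for every $k$, the whole sequence $(x_n)$ lies
within distance $\frac1{4(k+1)}$ of some affine subspace of dimension at most $d(k)$. Then $(x_n)$
converges strongly to a fixed point of $T$, with rate of metastability
$(k,g)\mapsto\Sigma_{d(k)}(2k+1,g)$.
\end{theorem}
\begin{proof}
Let $P$ be the orthogonal projection onto the direction space of the affine subspace given for $k$.
Then $\norm{x_i-x_j}\leq\norm{Px_i-Px_j}+\frac1{2(k+1)}$ for all $i,j$. Apply
Theorems~\ref{thm-upper} and~\ref{thm-weak}.
\end{proof}

\end{document}
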